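\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Ku}{K_{\rm u}}
\newcommand{\RSU}{R^{\rm SU}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Cache-aided Multiuser Private Information Retrieval with Arbitrary Prefetching: Exact Trade-offs for Two Messages and up to Three Users, and Large-Memory Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cache-aided multiuser private information retrieval (MuPIR), $\Ku$ users with caches of size $M$ retrieve messages from $N\ge2$ non-colluding databases. The databases store the same $K$ messages and know the caches, and none of them may learn anything about the demands. For $K=2$, Zhang, Wan, Sun, Ji and Caire gave a scheme with uncoded prefetching whose load equals the optimal single-user load once $M$ reaches an explicit threshold. This paper studies how far that scheme can be improved when the prefetching and the answers are arbitrary, possibly nonlinear. For two messages and two or three users, we determine the optimal load for all $M$ and $N$. The three-user result uses a new coded placement, and the two-user converse was open for $N\ge4$. For two messages and any $\Ku\ge2$, we prove that the threshold cannot be lowered, and we determine a linear piece of the trade-off just below it. For any $K\ge2$, we attain the single-user load with less memory than the product design, and we determine the least such memory up to an additive $O(1/K)$.
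\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user download one of $K$ messages from $N$ databases without telling any one of them which message it wants. Sun and Jafar (SJ) \cite{sj} found the optimal download cost. Tandon \cite{tandon} showed that if the user has a cache of size $M$ that is known to the databases, the optimal load is
\begin{equation}\label{eq:su}
\RSU(M)=\left(1-\frac MK\right)\left(1+\frac1N+\cdots+\frac1{N^{K-1}}\right).
\end{equation}

Cache-aided multiuser PIR (MuPIR) \cite{isit20,limits} places $\Ku$ such users behind shared links, as in the coded caching problem of Maddah-Ali and Niesen (MAN) \cite{man}. The \emph{product design} of \cite{isit20,limits} is optimal within a factor of $8$ and attains \eqref{eq:su} when $M\ge K(\Ku-1)/\Ku$. For $K=\Ku=2$, a better scheme was given in \cite{limits} and shown by computer to be optimal for $N=2,3$. The converse for $N\ge4$ was left open \cite[Remark 1]{limits}. Later work gave constructions from placement delivery arrays \cite{pda}, and a small-cache scheme for a model in which the databases do not know which user holds which cache \cite{rajput}.

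The closest work to ours is \cite{source}, which treats $K=2$ with uncoded prefetching. It adds to the MAN placement some \emph{extra bits} that no user stores, and attains \eqref{eq:su} whenever
\begin{equation}\label{eq:Mbar}
M\ge \overline M\triangleq\frac{2(\Ku-1)(N-1)}{\Ku(N-1)+1}.
\end{equation}
The lower bounds used there ignore either privacy or all users but one. They therefore do not decide whether \eqref{eq:Mbar} is necessary, and they leave a gap already in the three-user system that serves as the running example of \cite{source}.

In this paper, we prove lower bounds that use privacy and several users together, with no restriction on the prefetching or the answers. Combined with new schemes, they give the following results. \emph{1)} For $K=2$ and $\Ku\in\{2,3\}$, we obtain the whole trade-off for every $N$. \emph{2)} For $K=2$ and every $\Ku\ge2$, condition \eqref{eq:Mbar} is necessary for attaining \eqref{eq:su}, and we find the optimal load on an interval below $\overline M$. \emph{3)} For every $K$, extra bits lower the memory at which \eqref{eq:su} is attained, and we bound the possible saving from both sides.

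Our converse builds on two known devices. One is the recursion over messages of \cite{sj,tandon}. The other is to let the users deviate in turn from a common demand, which we associate with Tian's bounds for two-file caching without privacy \cite{tian}. It was recently used in \cite{xu} to find the analogous threshold when demands are hidden from the other users rather than from the databases. The new step is to carry one database's answer through all these demands and then eliminate its entropy between inequalities of opposite sign.

\paragraph*{Notation convention}
We write $[n]=\{1,\ldots,n\}$, $W_{i:j}=(W_i,\ldots,W_j)$ and $x^+=\max\{x,0\}$. The matrix $[\mathbf P;\mathbf Q]$ has $\mathbf P$ on top of $\mathbf Q$. All fields have characteristic two, and $\omega$ is an element of $\F_4\setminus\{0,1\}$.

\section{Problem Formulation}
Throughout, $K,\Ku,N\ge2$. Each of $N$ databases (DBs) stores independent uniform messages $W_1,\ldots,W_K$ of $L$ bits. User $u$ stores a cache $Z_u$ of at most $ML$ bits, which is an arbitrary function of $W_{1:K}$ known to all DBs. For a demand vector $\bt\in[K]^{\Ku}$, the users jointly generate random queries $Q_{1:N}^{[\bt]}$. The queries may depend on $\bt$ and on the placement functions but, as usual in PIR, are independent of the message contents. DB $n$ broadcasts an answer $A_n^{[\bt]}$, which is a fixed function of its query and $W_{1:K}$. Decodability means that
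\begin{equation}
H\big(W_{\theta_u}\,|\,Q_{1:N}^{[\bt]},A_{1:N}^{[\bt]},Z_u\big)=0,\qquad\forall u,\bt .
\end{equation}
Privacy means that, for a demand distribution of full support,
\begin{equation}
I\big(\bt;Q_n^{[\bt]},A_n^{[\bt]},W_{1:K},Z_{1:\Ku}\big)=0,\qquad\forall n .
\end{equation}
Equivalently, the distribution of each $Q_n^{[\bt]}$ does not depend on $\bt$.

The load is $R=\sum_nH(A_n^{[\bt]})/L$. It is the same for all $\bt$ and is at most the number of downloaded bits divided by $L$. Let $R^\star(M)$ be the lower boundary of the closure of the set of achievable pairs $(M,R)$. Since $R^\star\ge\RSU$, we define
\[
M^\star\triangleq\inf\{M:R^\star(M)=\RSU(M)\}.
\]
By memory sharing with $(K,0)$, serving $\Ku$ users costs no more than serving one for all $M\ge M^\star$.

\section{Main Results}
\begin{theorem}\label{thm:small}
Let $K=2$, $N\ge2$ and $M\in[0,2]$. For $\Ku=2$,
\begin{equation}\label{eq:two}
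R^\star(M)=\max\left\{2-2M,\ \frac{(N+1)(3-2M)}{2N+1},\ \RSU(M)\right\}.
\end{equation}
For $\Ku=3$,
\begin{equation}\label{eq:three}
R^\star(M)=\max\left\{2-2M,\ \frac{10N+4-(6N+3)M}{6N+1},\ \frac{20N-4-(12N-3)M}{12N-4},\ \RSU(M)\right\}.
\end{equation}
\hfill$\square$
\end{theorem}
\begin{IEEEproof}
The converse is in Section \ref{sec:conv}. The load \eqref{eq:two} is achievable by \cite[Theorem 1]{limits}. For $\Ku=3$, Section \ref{sec:lift} achieves
\begin{equation}\label{eq:corners}
P_1=\left(\frac{2N-2}{6N-1},\frac{8N+2}{6N-1}\right),\quad
P_2=\left(\frac{4N-4}{6N-3},\frac{6N}{6N-3}\right),\quad
P_3=\left(\frac{4N-4}{3N-2},\frac{N+1}{3N-2}\right),
\end{equation}
of which $P_3$ is due to \cite{source}. The $i$-th line in \eqref{eq:three} passes through the $i$-th and $(i+1)$-th of the points $(0,2),P_1,P_2,P_3,(2,0)$. Memory sharing completes the proof.
\end{IEEEproof}

For $(K,\Ku,N)=(2,3,2)$, the scheme of \cite{source} has loads $19/11$, $3/2$ and $11/8$ at $M=2/11$, $1/3$ and $4/9$. The optimal loads are $18/11$, $19/13$ and $4/3$. As $N\to\infty$, the two middle bounds in \eqref{eq:three} merge into the single facet $3M+3R\ge5$ of the non-private problem \cite[Proposition 4.8]{tian}. The corner $P_2$ is thus created by privacy.

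\begin{theorem}\label{thm:many}
Let $K=2$, $\Ku\ge4$ and $N\ge2$. For $M\ge\underline M\triangleq\frac{2(\Ku-2)(N-1)}{\Ku(N-1)+2}$,
\begin{equation}\label{eq:many}
R^\star(M)=\RSU(M)+\frac{\Ku(N-1)+1}{N\Ku(\Ku-1)}\,\big(\overline M-M\big)^+ .
\end{equation}
\hfill$\square$
\end{theorem}
\begin{IEEEproof}
Section \ref{sec:lift} achieves \eqref{eq:many} at $\underline M$ and $\overline M$, and memory sharing gives the rest. The converse is in Section \ref{sec:large}.
\end{IEEEproof}

For general $K$, define
\begin{equation}
\mu(\epsilon)\triangleq K-\frac{K}{\Ku-(\Ku-1)\epsilon},\qquad
\epsilon_j\triangleq\frac1j\left(\frac1N+\cdots+\frac1{N^j}\right).
\end{equation}
The function $\mu$ decreases on $[0,1]$, and $\mu(0)=K(\Ku-1)/\Ku$ is the threshold of the product design. In our schemes, $\epsilon$ is the share of extra bits among the bits that a user has not cached.

\begin{theorem}\label{thm:general}
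Let $K,\Ku,N\ge2$.
\begin{enumerate}
\item If $M\ge\mu(\epsilon_K)$, then $R^\star(M)=\RSU(M)$.
\item If $M\ge\mu(\epsilon_{K-1})$, then $R^\star(M)\le\RSU(M)/(1-N^{-K})$.
\item For all $M\in[0,K]$,
\begin{equation}\label{eq:general}
R^\star(M)\ge\RSU(M)+\frac{\tau}{\kappa K}\big(\mu(\epsilon_{K-1})-M\big)^+,
\end{equation}
where $\tau=\Ku-(\Ku-1)\epsilon_{K-1}$ and $\kappa=\max\big\{\binom{\Ku}{2},\frac{\tau}{(K-1)(1-\epsilon_{K-1})}\big\}$.\hfill$\square$
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:anyK} for parts 1 and 2, and Section \ref{sec:large} for part 3.
\end{IEEEproof}

\begin{corollary}(\textbf{Exact threshold for two messages})
For $K=2$ and all $\Ku,N\ge2$, we have $M^\star=\overline M$.\hfill$\square$
\end{corollary}
\begin{IEEEproof}
Here $\mu(\epsilon_1)=\overline M$, so \eqref{eq:general} gives $M^\star\ge\overline M$. The reverse inequality is \cite[Corollary 3]{source}.
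\end{IEEEproof}

\begin{corollary}(\textbf{Threshold for any number of messages})
For all $K,\Ku,N\ge2$, we have $\mu(\epsilon_{K-1})\le M^\star\le\mu(\epsilon_K)<\mu(0)$. For fixed $\Ku$ and $N$, as $K\to\infty$,
\[
M^\star=\frac{K(\Ku-1)}{\Ku}-\frac{\Ku-1}{\Ku^2(N-1)}+O\!\left(\frac1K\right).
\]
\hfill$\square$
\end{corollary}
\begin{IEEEproof}
The bounds are parts 1 and 3 of Theorem \ref{thm:general}. Moreover, $\mu(0)-\mu(\epsilon)=\frac{(\Ku-1)K\epsilon}{\Ku(\Ku-(\Ku-1)\epsilon)}$, and both $K\epsilon_K$ and $K\epsilon_{K-1}$ equal $\frac1{N-1}+O(1/K)$.
\end{IEEEproof}

For instance, if $(K,\Ku,N)=(3,2,2)$, then $15/13\le M^\star\le51/41$, whereas the product design needs $M=3/2$.

\section{Example}
We present the code behind the corner $P_2$ in the setting of the examples of \cite{source}.

\begin{example}\label{ex}
(\textbf{Achievability of $(4/9,4/3)$}) Let $(K,\Ku,N)=(2,3,2)$. Symbols are in $\F_4$, and user indices are taken modulo $3$.

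\emph{1) Cache placement:} Write $W_1=(\mathbf a,E_1)$ and $W_2=(\mathbf b,E_2)$, where the blocks $\mathbf a,\mathbf b$ have six symbols and each $E_k$ consists of three extra symbols. For a block $\mathbf w=(w_1,w_2,w_3,w_1',w_2',w_3')$, put
\[
\mathbf w^{(u)}=(w_u,w'_{u+1},w'_{u+2}),\qquad f_u(\mathbf w)=w_u+w'_{u+1}+\omega w'_{u+2}.
\]
User $u$ stores the four symbols $Z_u=\big(\mathbf a^{(u)}+\mathbf b^{(u)},f_u(\mathbf a)\big)$. These also determine $f_u(\mathbf b)$, so the placement is symmetric in the two messages.

\emph{2) Private delivery:} For $\mathcal I\subseteq[3]$, define the three symbols $\mathbf S_{\mathcal I}\mathbf w$ by
\[
\mathbf S_{\mathcal I}\mathbf w=
\begin{cases}
(w_1',\ w_2',\ w_3'),&\mathcal I=\emptyset,\\
(w_v',\ w_{v+1},\ w_{v+2}),&\mathcal I=\{v\},\\
(w_v,\ w_{v+1}+w_{v+2},\ w'_{v+1}+w'_{v+2}),&\mathcal I=[3]\setminus\{v\},\\
(w_1+w_2,\ w_2+w_3,\ w_1'+w_2'+w_3'),&\mathcal I=[3].
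\end{cases}
\]
Let $\mathcal I_k$ be the set of users who demand $W_k$, and draw $\mathbf P_1,\mathbf P_2\in\F_4^{3\times6}$ independently and uniformly. DB 2 receives the matrices $\mathbf P_k$, and DB 1 receives the matrices $\mathbf P_k+\mathbf S_{\mathcal I_k}$. They answer
\[
A_2^{[\bt]}=\big(E_1+\mathbf P_1\mathbf a,\ E_2+\mathbf P_2\mathbf b\big),\qquad
A_1^{[\bt]}=\big(E_1+(\mathbf P_1+\mathbf S_{\mathcal I_1})\mathbf a,\ E_2+(\mathbf P_2+\mathbf S_{\mathcal I_2})\mathbf b\big).
\]

\textit{\underline{Decodability}:} The difference of the answers is $(\mathbf S_{\mathcal I_1}\mathbf a,\mathbf S_{\mathcal I_2}\mathbf b)$. We use two facts.

(i) \emph{If $u\notin\mathcal I$, then $\mathbf S_{\mathcal I}\mathbf w$ and $f_u(\mathbf w)$ determine $\mathbf w^{(u)}$.} For $|\mathcal I|\le1$, two entries of $\mathbf w^{(u)}$ are sent and $f_u$ gives the third. For $|\mathcal I|=2$, we know $w_u$ and $w'_{u+1}+w'_{u+2}$, and $f_u$ gives $w'_{u+1}+\omega w'_{u+2}$. This suffices because $\omega\ne1$.

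(ii) \emph{If $u\in\mathcal I$, then $\mathbf S_{\mathcal I}\mathbf w$ and $\mathbf w^{(u)}$ determine $\mathbf w$.} In each case, removing the entries of $\mathbf w^{(u)}$ from the three symbols leaves $w_{u+1}$, $w_{u+2}$ and $w_u'$ in some order.

Suppose that user $u$ demands $W_1$. It obtains $\mathbf b^{(u)}$ by (i), $\mathbf a^{(u)}$ from its cache, $\mathbf a$ by (ii), and finally $E_1$ from $A_2^{[\bt]}$. The demand $W_2$ is symmetric.

\textit{\underline{Privacy}:} For every $\bt$, each DB sees two independent uniform matrices.

\textit{\underline{Performance}:} A message has $9$ symbols, a cache has $4$, and $12$ are downloaded.\hfill$\lozenge$
\end{example}

Sending undesired symbols to unlock a coded cache is an idea from \cite{man,cfl,tianchen}. Without privacy, the block code above achieves $(2/3,1)$, as does the MAN code. Its advantage is that every broadcast involves only half of the dimensions of each message, so few extra symbols are needed to hide it.

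\section{General Achievable Schemes}
\subsection{Two Messages}\label{sec:lift}
An $(\ell,m,d,\rho)$ \emph{base code}, with $\rho\le d\le2\rho$, is a non-private caching scheme for two messages $\mathbf a,\mathbf b\in\F^\ell$ with the following properties. Each cache has $m$ symbols. Each demand vector is served by a broadcast $\mathbf C_1\mathbf a+\mathbf C_2\mathbf b$ of $d$ symbols, where $\mathbf C_1$ and $\mathbf C_2$ depend on the demands and have rank at most $\rho$.

The next lemma extends the extra-bit construction of \cite{source}, whose memory-load pairs correspond to MAN base codes with $\rho=d$. It shows that the number of extra symbols is governed by the rank $\rho$, which can be smaller than the length $d$.

\begin{lemma}\label{lem:lift}
An $(\ell,m,d,\rho)$ base code yields a MuPIR scheme with $K=2$ and
\[
(M,R)=\left(\frac{(N-1)m}{(N-1)\ell+\rho},\ \frac{(N-1)d+2\rho}{(N-1)\ell+\rho}\right).
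\]
\end{lemma}
\begin{IEEEproof}
Let $\mathbf G_1=[\mathbf I_\rho;\mathbf 0]$ and $\mathbf G_2=[\mathbf 0;\mathbf I_\rho]$, both of size $d\times\rho$. We first show that, for each $\bt$, the base broadcast is a function of $\mathbf G_1\mathbf S_1\mathbf a+\mathbf G_2\mathbf S_2\mathbf b$ for suitable $\mathbf S_1,\mathbf S_2\in\F^{\rho\times\ell}$. This format has $d-\rho$ slots for linear forms in $\mathbf a$ alone, $d-\rho$ slots for forms in $\mathbf b$ alone, and $2\rho-d$ unrestricted slots.

In the row space of $[\mathbf C_1,\mathbf C_2]$, take bases of the forms in $\mathbf a$ alone and in $\mathbf b$ alone, of sizes $d_1$ and $d_2$. Complete them to a basis with $d_0$ mixed forms. Then $d_0+d_k=\operatorname{rank}\mathbf C_k\le\rho$ and $d_0+d_1+d_2\le d$. If $d_0\ge2\rho-d$, fill the unrestricted slots with mixed forms and split each remaining mixed form into its two parts. Message $k$ then needs $d_k+d_0-(2\rho-d)\le d-\rho$ slots of its own. If $d_0<2\rho-d$, the unrestricted slots take all mixed forms and the overflow of the other forms. They fit, because the same inequalities give $d_0+(d_1-d+\rho)^++(d_2-d+\rho)^+\le2\rho-d$.

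\emph{1) Cache placement:} Split $W_k$ into $N-1$ blocks $V_k=(V_k^1,\ldots,V_k^{N-1})$ of $\ell$ symbols each and a vector $E_k$ of $\rho$ extra symbols. Apply the base placement to each pair $(V_1^n,V_2^n)$.

\emph{2) Private delivery:} Draw independent uniform matrices $\mathbf P_1,\mathbf P_2\in\F^{\rho\times(N-1)\ell}$. DB $N$ receives them and returns $U_k=E_k+\mathbf P_kV_k$ for $k=1,2$. DB $n<N$ receives the matrices of the two maps $V_k\mapsto\mathbf P_kV_k+\mathbf S_kV_k^n$ and returns $\sum_k\mathbf G_k(U_k+\mathbf S_kV_k^n)$.

\textit{\underline{Decodability}:} Subtracting $\sum_k\mathbf G_kU_k$ from the answer of DB $n$ gives the base broadcast for the $n$-th pair of blocks. User $u$ thus decodes $V_{\theta_u}$, and then $E_{\theta_u}$ from $U_{\theta_u}$.

\textit{\underline{Privacy}:} Every query is a pair of independent uniform matrices.

\textit{\underline{Performance}:} The download is $(N-1)d+2\rho$ symbols.
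\end{IEEEproof}

We apply the lemma to four base codes.

\emph{The point $P_2$.} By facts (i) and (ii), the placement of Example \ref{ex} and the broadcast $(\mathbf S_{\mathcal I_1}\mathbf a,\mathbf S_{\mathcal I_2}\mathbf b)$ form a $(6,4,6,3)$ base code for three users.

\emph{The point $P_1$.} Take two copies of the placement of \cite{cfl}. The messages have symbols $a_{i,u}$ and $b_{i,u}$ with $i\in[2]$, $u\in[3]$, and user $u$ stores $a_{i,u}+b_{i,u}$ for both $i$. If users $u,v$ demand $\mathbf a$ and user $w$ demands $\mathbf b$, send $a_{i,u}+a_{i,v}$, $a_{i,w}$, $b_{i,u}$ and $b_{i,v}$ for both $i$. If all users demand $\mathbf a$, send
\[
a_{1,1},\ a_{1,2},\ a_{1,3},\quad a_{2,1}+a_{2,2},\ a_{2,2}+a_{2,3},\quad b_{2,1},\ b_{2,2},\ b_{2,3}.
\]
The other demands are symmetric. In each copy, a user either receives its three desired symbols directly, or cancels the undesired symbol in its cache and then solves for the rest. This is a $(6,2,8,5)$ base code.

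\emph{The point at $\overline M$.} The MAN code in which each symbol is missing from one cache is a $(\Ku,2\Ku-2,1,1)$ base code. It gives the pair $(\overline M,\RSU(\overline M))$ of \cite{source}, which is $P_3$ when $\Ku=3$.

\emph{The point at $\underline M$.} Use the MAN code in which message $k$ has one symbol $w_{k,\{u,v\}}$ for each pair of users, stored by all users except $u$ and $v$. The broadcast consists of $x_v=\sum_{u\ne v}w_{\theta_u,\{u,v\}}$ for $v\in[\Ku]$. If nobody demands message $k$, then $\mathbf C_k=\mathbf 0$. Otherwise, message $k$ cancels in $\sum_{v:\theta_v=k}x_v$, a cancellation of the kind used in \cite{yma}. Hence $\operatorname{rank}\mathbf C_k\le\Ku-1$, and we have a $\big(\binom{\Ku}2,2\binom{\Ku-1}2,\Ku,\Ku-1\big)$ base code. With $L'=(N-1)\binom{\Ku}2+\Ku-1$, Lemma \ref{lem:lift} gives
\[
M=\underline M,\qquad 1-\frac M2=\frac{N(\Ku-1)}{L'},\qquad R-\RSU(M)=\frac{N-1}{L'}.
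\]
The last term of \eqref{eq:many} at this $M$ equals $\big[\frac{\Ku(N-1)+1}{N}(1-\frac M2)-1\big]/\binom{\Ku}2=(N-1)/L'$, as required.

\subsection{Any Number of Messages}\label{sec:anyK}
Consider a linear single-user PIR scheme without a cache, with messages of $\ell$ symbols and answers of $d$ symbols each. Let $E=(E_1,\ldots,E_K)$ collect the first $e$ symbols of the messages, and let $V=(V_1,\ldots,V_K)$ collect the others. Call the scheme \emph{$e$-shareable} if the answer of DB $n$ is $\mathbf B_nE+\mathbf C_nV$, where $\mathbf B_n$ is a constant matrix and the query $\mathbf C_n$ has a distribution that does not depend on the demand.

\begin{lemma}\label{lem:share}
An $e$-shareable scheme yields $R^\star(M)\le(1-M/K)Nd/\ell$ for all $M\ge\mu(e/\ell)$.
\end{lemma}
\begin{IEEEproof}
Give each message $e$ extra symbols and $\Ku$ blocks of $\ell-e$ symbols. Let $E$ collect the extra symbols, and let $V^u$ collect the $u$-th blocks. User $u$ stores $V^v$ for all $v\ne u$. Thus $1-M/K=\ell/(e+\Ku(\ell-e))$, that is, $M=\mu(e/\ell)$.

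Each user $u$ independently generates single-user queries $\mathbf C_{1,u},\ldots,\mathbf C_{N,u}$ for its own demand. DB $n$ returns the $d$ symbols $\mathbf B_nE+\sum_u\mathbf C_{n,u}V^u$. After removing its cached terms, user $u$ holds the answers of its single-user scheme on $(E,V^u)$, and so decodes. Each DB sees independent matrices with demand-independent distributions, so the scheme is private. Memory sharing with $(K,0)$ covers larger $M$.
\end{IEEEproof}

\emph{Proof of Theorem \ref{thm:general}, part 1.} We use the following properties of the SJ scheme \cite{sj}. Messages have $N^K$ symbols. For each nonempty $\mathcal S\subseteq[K]$, every DB returns $(N-1)^{|\mathcal S|-1}$ sums that consist of one symbol from each message in $\mathcal S$. No symbol occurs twice in the query to one DB. Running this scheme $K$ times independently gives
\[
\ell=KN^K,\qquad d=Ke,\qquad\text{where } e\triangleq\frac{N^K-1}{N-1}.
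\]
Apply it to the precoded messages $\bm\Lambda_kW_k$, where the $\bm\Lambda_k$ are fixed public $\ell\times\ell$ matrices. For any query that a DB can receive, the coefficient matrix of $E$ in the answer is square. We claim that its determinant is a nonzero polynomial in the entries of $\bm\Lambda_{1:K}$.

Let each sum of the query spread a unit weight evenly over its messages. By symmetry, every message receives total weight $d/K=e$. Hence any set of sums that involves $j$ messages in total has at most $je$ members. By Hall's theorem, each sum can be assigned to one of its messages so that every message gets exactly $e$ sums. Let $\bm\Lambda_k$ be a permutation matrix that moves $E_k$ to the positions of message $k$ used by the sums assigned to $k$. Since no position occurs twice in the query, the coefficient matrix of $E$ is then a permutation matrix. This proves the claim.

There are finitely many queries. Over a large enough field, one choice of $\bm\Lambda_{1:K}$ therefore makes all these determinants and all $\det\bm\Lambda_k$ nonzero. Multiply each answer by the inverse of its coefficient matrix of $E$. Now $\mathbf B_n=\mathbf I_d$, decodability is preserved, and $\mathbf C_n$ is a fixed function of the SJ query to DB $n$. The scheme is thus $e$-shareable, with $e/\ell=\epsilon_K$ and $Nd/\ell=\sum_{i=0}^{K-1}N^{-i}$. Lemma \ref{lem:share} gives part 1.\hfill$\blacksquare$

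\emph{Proof of Theorem \ref{thm:general}, part 2.} We adapt the random masking of \cite{chor,srr}. Work over $\F_4$ with $\ell=(K-1)(N-1)$, $d=K-1$ and $e=1$. Let $\mathbf B_1=\cdots=\mathbf B_{N-1}$ be a $(K-1)\times K$ matrix whose kernel is spanned by $(1,1,\ldots,1)$. Let $\mathbf B_N$ be one whose kernel is spanned by $(\omega,1,\ldots,1)$. These vectors have no zero entry, so deleting any column of either matrix leaves an invertible matrix.

For a demand $\theta$, there is thus an invertible $\mathbf T$ such that $\mathbf B_1-\mathbf T\mathbf B_N$ vanishes outside column $\theta$. That column, say $\mathbf c$, is nonzero because the two kernels differ. Choose $\mathbf J_1,\ldots,\mathbf J_{N-1}\in\F_4^{d\times(\ell-1)}$ so that the matrices $[\mathbf c,\mathbf J_n]$ stack to an invertible $\ell\times\ell$ matrix. Draw $\mathbf C_N$ uniformly, and for $n<N$ define $\mathbf C_n$ by $\mathbf C_nV=\mathbf T\mathbf C_NV+\mathbf J_nV_\theta$. Each $\mathbf C_n$ is uniform. The answer of DB $n$ minus $\mathbf T$ times the answer of DB $N$ is $\mathbf cE_\theta+\mathbf J_nV_\theta$, and these $N-1$ vectors determine $W_\theta$.

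The scheme is $1$-shareable, with $e/\ell>\epsilon_{K-1}$ and $Nd/\ell=N/(N-1)$. Since $(1-\frac MK)\frac N{N-1}=\RSU(M)/(1-N^{-K})$, Lemma \ref{lem:share} gives part 2.\hfill$\blacksquare$

\section{Converse Bounds}\label{sec:conv}
\subsection{One Answer Common to All Demands}
Fix any scheme with memory $M$ and load $R$. We put all demand vectors on one probability space. First relabel the messages and the users by independent uniform permutations; this plays the role of the symmetrization in \cite{tian}. Next draw $\nu\in[N]$ uniformly, and draw a query $Q$ for DB $\nu$ from its demand-independent distribution. Finally, for each $\bt$, draw the other $N-1$ queries from their conditional distribution given $Q_\nu^{[\bt]}=Q$.

Let $\Gamma$ denote all these random choices, which are independent of the messages. Let $X_{\bt}$ be the tuple of the $N$ answers for $\bt$, and let $Y$ be the answer of DB $\nu$ to $Q$. Write
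\[
h(\,\cdot\,|\,\cdot\,)\triangleq H(\,\cdot\,|\,\cdot\,,\Gamma)/L .
\]
Given $\Gamma$, the messages are independent and determine all the other variables, every $X_{\bt}$ contains $Y$, and $(X_{\bt},Z_u)$ determines $W_{\theta_u}$. Also $h(W_k)=1$, $h(Z_u)\le M$ and $h(X_{\bt})\le R$.

\begin{lemma}\label{lem:common}
Let $U$ be a collection of messages and caches. Then $h(U)$ and $h(Y|U)$ are unchanged when the message indices or the user indices in $U$ are permuted. Moreover, $h(X_{\bt}|U)\le N\,h(Y|U)$ for all $\bt$.
\end{lemma}
\begin{IEEEproof}
The first claim holds because the relabeling is uniform. For the second, fix the relabeling and put $g_n=H(A_n^{[\bt]}|U,Q_n^{[\bt]})$. By privacy, $g_n$ does not depend on $\bt$. Given $U$ and the remaining choices in $\Gamma$, the entropy of $X_{\bt}$ is at most $\sum_ng_n$, and that of $Y$ equals $\frac1N\sum_ng_n$. Average over the relabeling.
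\end{IEEEproof}

\subsection{Proof of \eqref{eq:general} and of the Converse in Theorem \ref{thm:many}}\label{sec:large}
Write $\epsilon=\epsilon_{K-1}$, and define
\[
q_j=h(W_j|W_{1:j-1},Z_1),\qquad \alpha_j=h(Y|W_{1:j},Z_1),\qquad \beta=h(Y|W_1),
\]
\[
\alpha=\alpha_1,\qquad s=q_2+\cdots+q_K,\qquad p=R-q_1-\alpha .
\]
By Lemma \ref{lem:common}, these values do not depend on which user is named, and $q_{j+1}\le h(W_{j+1}|W_{2:j},Z_1)=q_j$. We also have $\alpha\le\beta$ and
\begin{equation}\label{eq:sumq}
q_1+s=K-h(Z_1)\ge K-M .
\end{equation}

For $j\ge2$, take a demand with $\theta_1=j$. Lemma \ref{lem:common} gives $N\alpha_{j-1}\ge h(X_{\bt}|W_{1:j-1},Z_1)\ge q_j+\alpha_j$. Iterating, and applying Chebyshev's sum inequality to two nonincreasing sequences, we obtain
\begin{equation}\label{eq:alpha}
\alpha\ge\sum_{j=2}^KN^{1-j}q_j\ge\epsilon s .
\end{equation}
If $\theta_u=1$, then $(X_{\bt},Z_u)$ determines $(W_1,Y)$, and so
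\begin{equation}\label{eq:residual}
0\le h(X_{\bt}|W_1,Y,Z_u)\le h(X_{\bt})-q_1-\alpha\le p .
\end{equation}

Let $X_v$ collect the $K-1$ tuples $X_{\bt}$ in which user $v$ demands one of $W_{2:K}$ and all other users demand $W_1$. Then $(X_v,Z_v,W_1)$ determines the library, and $h(W_{2:K}|W_1,Y,Z_v)=s-\alpha$. For $u\ne v$, \eqref{eq:residual} gives $h(X_u|W_1,Y,Z_v)\le(K-1)p$. Hence, if $T$ is empty or is any $X_{\bt}$,
\begin{align}
h(W_{2:K}|W_1,Y,T)
&\ge\sum_{v=1}^{\Ku}h(X_v|X_{1:v-1},W_1,Y,T,Z_v)\nonumber\\
&=\sum_{v=1}^{\Ku}\big[s-\alpha-h(T,X_{1:v-1}|W_1,Y,Z_v)\big]\nonumber\\
&\ge\Ku(s-\alpha)-\binom{\Ku}2(K-1)p-\sum_{v=1}^{\Ku}h(T|W_1,Y,Z_v).\label{eq:chain}
\end{align}
The first step is the chain rule for $X_{1:\Ku}$, with the $v$-th term further conditioned on $Z_v$.

Take $T$ empty. The left side of \eqref{eq:chain} is $K-1-\beta\le K-1-\alpha$. Put $\lambda=\alpha-\epsilon s$, which is nonnegative by \eqref{eq:alpha}. Then
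\begin{equation}\label{eq:chain2}
\tau s-(K-1)\le(\Ku-1)\lambda+\binom{\Ku}2(K-1)p .
\end{equation}
Let $q=1-M/K$ and $\Delta=q_1-q$. By \eqref{eq:sumq} and the monotonicity of the $q_j$, we have $\Delta\ge0$ and $s\ge(K-1)q-\Delta$. Substituting into $R=q_1+\epsilon s+\lambda+p$ gives
\begin{equation}\label{eq:excess}
R-\RSU(M)\ge(1-\epsilon)\Delta+\lambda+p\ge0 .
\end{equation}
Substituting into \eqref{eq:chain2} gives
\[
\tau q-1\le\frac{\tau}{K-1}\Delta+\frac{\Ku-1}{K-1}\lambda+\binom{\Ku}2p\le\kappa\big[(1-\epsilon)\Delta+\lambda+p\big].
\]
Since $\tau q-1=\frac\tau K(\mu(\epsilon)-M)$, this inequality and \eqref{eq:excess} prove \eqref{eq:general}.

For $K=2$ and $\Ku\ge4$, we have $\tau=\frac{\Ku(N-1)+1}N$ and $\frac{\tau}{1-\epsilon}=\Ku+\frac1{N-1}\le\binom{\Ku}2$. Thus $\kappa=\binom{\Ku}2$, and \eqref{eq:general} is the converse of \eqref{eq:many}.\hfill$\blacksquare$

\subsection{Proof of the Converse in Theorem \ref{thm:small}}
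Let $K=2$ and $\Ku\in\{2,3\}$, and keep the notation above. Each $X_v$ is now a single tuple of answers. The bound $R\ge\RSU(M)$ is \eqref{eq:excess}. We derive one inequality in which a large $\beta$ is costly and two in which a small $\beta$ is costly.

\emph{1) Mixed demands.} Given $(W_1,X_v)$, the variables $Z_v$ and $W_2$ determine each other. So, for some $\delta_v\ge0$,
\[
h(Z_v|W_1,X_v)=2-h(W_1,X_v)=M-\delta_v .
\]
Put $\eta=R+2M-2$. For $u\ne v$, the pair $(Z_u,X_v)$ determines $W_1$, and therefore
\[
0\le h(Z_u|W_1,X_v)\le M+R-h(W_1,X_v)=\eta-\delta_v .
\]
In particular $\eta\ge0$, which is the bound $R\ge2-2M$. Since $X_v$ contains $Y$,
\[
h(Z_{1:\Ku}|W_1,Y)\ge\sum_vh(Z_v|Z_{1:v-1},W_1,X_v)\ge\sum_v\big[M-\delta_v-(v-1)(\eta-\delta_v)\big].
\]
Taking the users in reverse order replaces $v-1$ by $\Ku-v$. Average the two bounds, and use $(\Ku-1)/2\le1$ and $\eta-\delta_v\ge0$. This gives
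\begin{equation}\label{eq:caches}
h(Z_{1:\Ku}|W_1,Y)\ge\Ku(M-\eta)=\Ku(2-M-R).
\end{equation}
The left side is at most $h(W_2|W_1,Y)=1-\beta$. Hence
\begin{equation}\label{eq:I}
\Ku M+\Ku R\ge2\Ku-1+\beta .
\end{equation}

\emph{2) The common demand.} Let $X_0$ be the tuple of answers when all users demand $W_1$. Since the messages are independent, $I(X_0;W_2|\Gamma)\le I(X_0;W_2|W_1,\Gamma)$. Together with Lemma \ref{lem:common}, this gives
\begin{equation}\label{eq:X0}
h(X_0|W_1)\ge h(X_0)-h(X_0|W_2)\ge h(X_0)-N\beta .
\end{equation}
Every pair $(Z_u,X_0)$ determines $W_1$, so
\begin{align*}
\Ku\big(M+h(X_0)\big)
&\ge\Ku\,h(W_1,X_0)+\sum_uh(Z_u|W_1,X_0)\\
&\ge(\Ku-1)\,h(W_1,X_0)+h(Z_{1:\Ku},W_1,Y)\\
&\ge(\Ku-1)\big(1+h(X_0)-N\beta\big)+1+\beta+\Ku(2-M-R),
\end{align*}
where the last step uses \eqref{eq:X0} and \eqref{eq:caches}. Rearranging and using $h(X_0)\le R$, we obtain
\begin{equation}\label{eq:II}
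2\Ku M+(\Ku+1)R\ge3\Ku-\big((\Ku-1)N-1\big)\beta .
\end{equation}
Adding $(\Ku-1)N-1$ times \eqref{eq:I} to \eqref{eq:II} eliminates $\beta$ and gives
\begin{align*}
(2N+2)M+(2N+1)R&\ge3N+3 &&(\Ku=2),\\
(6N+3)M+(6N+1)R&\ge10N+4 &&(\Ku=3).
\end{align*}
These are the second bounds in \eqref{eq:two} and \eqref{eq:three}.

\emph{3) The remaining bound for three users.} Let $\Ku=3$ and take $T=X_0$ in \eqref{eq:chain}. The left side is $1-h(X_0|W_1)$. Applying \eqref{eq:X0} on the left and \eqref{eq:residual} on the right gives
\[
1-h(X_0)+N\beta\ge3(q_2-\alpha)-3(R-q_1-\alpha)-3\big(h(X_0)-q_1-\alpha\big).
\]
Rearranging and using $h(X_0)\le R$, we get $1+N\beta+5R\ge6(q_1+q_2)-3(q_2-\alpha)$. By \eqref{eq:alpha}, $q_2-\alpha\le(N-1)\alpha\le(N-1)\beta$. With \eqref{eq:sumq}, this yields
\begin{equation}\label{eq:III}
6M+5R\ge11-(4N-3)\beta .
\end{equation}
Adding $4N-3$ times \eqref{eq:I} to \eqref{eq:III} gives $(12N-3)M+(12N-4)R\ge20N-4$, which is the third bound in \eqref{eq:three}.\hfill$\blacksquare$

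\section{Conclusion}
We determined the optimal load of cache-aided MuPIR with two messages under arbitrary prefetching, for all memory sizes when $\Ku\in\{2,3\}$ and for $M\ge\underline M$ when $\Ku\ge4$. In particular, the threshold $\overline M$ of \cite{source} is the best possible, even against coded and nonlinear schemes. Two questions are not settled here. For $K\ge3$, we located $M^\star$ between $\mu(\epsilon_{K-1})$ and $\mu(\epsilon_K)$ but did not find its exact value. For $K=2$ and $\Ku\ge4$, we did not determine the load below $\underline M$; with four users we know of no complete characterization even without privacy.

\begin{thebibliography}{15}

\bibitem{chor}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995, pp. 41--50.

\bibitem{sj}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp. 4075--4088, 2017.

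\bibitem{tandon}
R.~Tandon, ``The capacity of cache aided private information retrieval,'' in \emph{Proc. 55th Allerton Conf.}, 2017, pp. 1078--1082.

\bibitem{isit20}
X.~Zhang, K.~Wan, H.~Sun, and M.~Ji, ``Cache-aided multiuser private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2020, pp. 1095--1100.

\bibitem{limits}
X.~Zhang, K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``On the fundamental limits of cache-aided multiuser private information retrieval,'' \emph{IEEE Trans. Commun.}, 2021; numbering follows arXiv:2010.06492.

\bibitem{man}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp. 2856--2867, 2014.

\bibitem{pda}
K.~Vaidya and B.~S. Rajan, ``Cache-aided multi-user private information retrieval using PDAs,'' arXiv:2212.12979.

\bibitem{rajput}
C.~Rajput and B.~S. Rajan, ``On cache-aided multi-user private information retrieval with small caches,'' arXiv:2212.12888.

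\bibitem{source}
X.~Zhang, K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``A new design of cache-aided multiuser private information retrieval with uncoded prefetching,'' arXiv:2102.01643, 2021.

\bibitem{tian}
C.~Tian, ``Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching,'' \emph{Entropy}, vol.~20, no.~8, 2018; numbering follows arXiv:1611.00024.

\bibitem{xu}
Y.~Xu, D.~Cao, X.~Chen, and Y.~Xu, ``Demand-private coded caching in the large-cache regime,'' arXiv:2612.34606, 2026.

\bibitem{cfl}
Z.~Chen, P.~Fan, and K.~B. Letaief, ``Fundamental limits of caching: Improved bounds for users with small buffers,'' \emph{IET Commun.}, vol.~10, no.~17, pp. 2315--2318, 2016.

\bibitem{tianchen}
C.~Tian and J.~Chen, ``Caching and delivery via interference elimination,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, pp. 1548--1560, 2018.

\bibitem{yma}
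Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp. 1281--1296, 2018.

\bibitem{srr}
N.~B. Shah, K.~V. Rashmi, and K.~Ramchandran, ``One extra bit of download ensures perfectly private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2014, pp. 856--860.

\end{thebibliography}
\end{document}
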